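# Discrete-time Fractional-order Sensor Selection for All Scenarios: A Quasi-polynomial Observability Horizon for Almost All Orders

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many sensors and samples are needed to recover the state of a discrete-time fractional-order network with $n$ nodes when every value of its coupling matrix is a possible scenario. The Cayley–Hamilton theorem, which bounds the number of samples in the integer-order case, does not apply to these systems. We prove a substitute. For all vectors of orders outside one algebraic hypersurface, and simultaneously for every coupling matrix, the first $n^{O(\log n)}$ noise-free samples determine the state if and only if every node has a directed path to a sensor. For such orders, one sensor serves all strongly connected scenarios. For almost all orders, we also show that $n$ samples suffice for a finite list of scenarios fixed in advance, whereas some coupling matrices require about $n^2/4$. Finally, we show that a horizon bound $2^{n^{o(1)}}$ valid for all rational orders would prove the constant-free form of Valiant's permanent-versus-determinant conjecture.**

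## I. INTRODUCTION

Physiological signals such as the electroencephalogram (EEG) are often described by fractional-order networks, in which each state variable has its own memory exponent, called its order. The coupling among the variables changes from task to task, while the sensors stay in place. A useful placement must therefore work under many models.

In [1], Pequito, Clark and Pappas formulate this requirement for a finite list of *scenarios* and a prescribed observation interval. In practice, such a list only samples a continuum of possible couplings. This raises two questions. Which sensors recover the state in *every* scenario, and for how long must they record? For linear time-invariant (LTI) systems, the first question is that of strong structural observability [2], and even a complete graph requires $n-1$ sensors. Minimizing the number of sensors is NP-hard already for one LTI scenario [3]. The second question is settled for LTI systems by the Cayley–Hamilton theorem: $n$ samples suffice.

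In [4], [5], sensors and actuators are placed in fractional-order networks by structural methods. These give guarantees for almost all parameter values, and so leave out the degenerate couplings that determine the worst case. In [6], observability is characterized by a rank condition at some finite time. As emphasized in [7], that time can exceed $n$, because the Cayley–Hamilton theorem is not available. We are not aware of an earlier subexponential bound on it for networks with unrelated orders.

Bounding this time amounts to bounding the multiplicity of a root of an exponential sum with a short description, a question raised in algebraic complexity by Hrubeš [8]. We borrow two tools: the cycle counting and girth doubling of Fenner, Gurjar and Thierauf [9], [10], and the closedness of the set of principal-minor vectors [11], [12]. The results in [9], [10] provide a *list* of exponent vectors, one of which works for any given matrix. Here a single vector of orders must work for all matrices, including those that depend on it. The main new ingredient is a limiting argument that overcomes this difficulty.

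This paper makes four contributions: (*i*) for orders outside the zero set of one nonzero polynomial, we prove that every coupling matrix is observable from $n^{O(\log n)}$ samples exactly when every node reaches a sensor; (*ii*) for these orders, we characterize the sensor sets whose estimation error is bounded over a compact family of scenarios and all priors; (*iii*) for almost all orders, we show that a fixed finite list of scenarios needs at most $n$ samples, while the family of all scenarios needs $\Omega(n^2)$; and (*iv*) we show that extending our horizon bound to all rational orders would imply a superpolynomial lower bound for constant-free determinantal representations of the permanent.

Section II formulates the problem, Section III contains the results and their proofs, and Section IV discusses examples and limitations.

## II. PROBLEM STATEMENT

Following [1], a scenario is a system

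$$\Delta^{\alpha}x_{k+1}=Ax_k+w_k,\qquad y_k=\mathbb I(\mathcal J)x_k+v_k,\qquad k=0,1,\dots, \tag{1}$$

with state $x_k\in\mathbb R^n$ and orders $\alpha=(\alpha_1,\dots,\alpha_n)$. Here $\mathbb I(\mathcal J)$ is the diagonal indicator matrix of the sensor set $\mathcal J\subseteq[n]=\{1,\dots,n\}$, and

$$(\Delta^\alpha x_{k+1})_j=\sum_{m=0}^{k+1}(-1)^m\binom{\alpha_j}{m}(x_{k+1-m})_j .$$

The *graph* of a matrix $A$ has an arc $j\to i$ whenever $A_{ij}\ne0$. Paths of length zero are allowed.

Without noise, $x_k=G_kx_0$. Taking generating functions in (1) gives

$$G(q)\equiv\sum_{k\ge0}G_kq^k=(D(q)-qA)^{-1},\qquad D(q)=\operatorname{diag}\big((1-q)^{\alpha_j}\big). \tag{2}$$

The entries of $G_k$ are polynomials in $(\alpha,A)$ with rational coefficients and degree at most $k$, so they are defined for complex parameters too. Expanding the inverse gives, for any vectors $b,c$, the sum over walks

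$$c^\intercal G(q)b=\sum_{j_0\to\cdots\to j_l}c_{j_l}A_{j_lj_{l-1}}\cdots A_{j_1j_0}b_{j_0}\;q^l(1-q)^{-(\alpha_{j_0}+\cdots+\alpha_{j_l})}. \tag{3}$$

Let $\mathcal N_K=\{x:\mathbb I(\mathcal J)G_kx=0\text{ for }0\le k<K\}$ and $\mathcal N_\infty=\bigcap_K\mathcal N_K$. A scenario is *observable from $K$ samples* if $\mathcal N_K=\{0\}$.

We write $\operatorname{ord}F$ for the index of the first nonzero coefficient of a power series $F$, with $\operatorname{ord}0=\infty$. For $S\subseteq[n]$, we write $\alpha(S)=\sum_{j\in S}\alpha_j$, and $\mathbf 1_S$ is the indicator vector of $S$.

Suppose that $x_0,w_k,v_k$ are mutually uncorrelated, with covariances $P\succ0$, $W\succ0$ and $\sigma^2I\succ0$. Let $\mathcal O$ map $(x_0,w_0,\dots,w_{K-2})$ to $(\mathbb I(\mathcal J)x_k)_{k<K}$. The best linear estimate of the former vector from $K$ samples has error covariance

$$\Sigma(\mathcal J)=\big(\operatorname{diag}(P^{-1},W^{-1},\dots,W^{-1})+\sigma^{-2}\mathcal O^\intercal\mathcal O\big)^{-1}. \tag{4}$$

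The criterion of [1] is the largest value of $\log\det\Sigma(\mathcal J)$ over the scenarios.

### A. Sensor Placement for All Scenarios

Let $\Theta$ be a possibly infinite family of scenarios $(\alpha,A,W,\sigma)$. We ask for the fewest sensors that keep this criterion bounded without prior knowledge of the initial state:

$$\text{minimize }|\mathcal J|\quad\text{subject to}\quad\sup_{\Theta}\ \sup_{P\succ0}\ \log\det\Sigma(\mathcal J)<\infty. \tag{$\mathcal P_1$}$$

We also ask how large $K$ must be. This is measured by the *observability horizon*

$$\kappa(\alpha)=\min\{K:\ \mathcal N_K=\mathcal N_\infty\text{ for all }A\in\mathbb R^{n\times n}\text{ and all }\mathcal J\subseteq[n]\}. \tag{$\mathcal P_2$}$$

## III. MAIN RESULTS

Section III-A treats arbitrary orders and identifies the obstacle to a good bound (Theorem 1). Section III-B shows that finite lists of scenarios underestimate the horizon (Theorem 2). Section III-C, which does not depend on the first two, proves the main result (Theorem 3) and applies it to $\mathcal P_1$ (Corollary 1).

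### A. Computational Complexity

We say that the permanent has *small constant-free determinants* if, for every $m$, the $m\times m$ permanent is the determinant of a matrix of size $m^{O(1)}$ whose entries are variables, $0$ or $\pm1$. The constant-free form of Valiant's conjecture asserts that this is false.

*Theorem 1:* (i) For every $\alpha$, we have $\kappa(\alpha)\le n2^{n-1}$.

(ii) If the permanent has small constant-free determinants, then there is $\delta>0$ such that, for all large $n$, some rational $\alpha\in(0,1)^n$ has $\kappa(\alpha)\ge2^{n^\delta}$. ⋄

*Proof:* (i) Since $\det(D-qA)$ has constant term one, $c^\intercal Gb$ has the same order as $c^\intercal\operatorname{adj}(D-qA)b$. With $t=1-q$, the latter is a linear combination of the functions $(1-t)^{n-1-|S|}t^{\alpha(S)}$, $S\subsetneq[n]$. It therefore involves at most $\sum_S(n-|S|)=n2^{n-1}$ powers of $t$. By the Vandermonde determinant, a nonzero combination of $d$ distinct powers vanishes at $t=1$ to order less than $d$.

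(ii) We first follow the transfer argument of Bürgisser [13], applied to binomial coefficients as in [14]. It uses three known facts.

- The binary digits of $(1+2^M)^M$ are computable in the counting hierarchy when $M$ and the position are given in binary. That hierarchy lies in P/poly if the permanent of $0/1$ matrices has polynomial-size Boolean circuits [13].
- A family of multilinear polynomials with $0/1$ coefficients computable in P/poly is obtained from permanents of polynomial size by substituting variables and rational constants. These are Valiant's criterion and completeness theorem [15].
- A determinant is the sum, over the source–sink paths of a layered acyclic graph of polynomial size, of the products of the arc labels. Each label is, up to sign, a matrix entry or $1$ [16].

Let $M=2^m-1$, and let $\epsilon_{jl}$ be the $l$th binary digit of $\binom Mj$. The blocks of $M$ digits of $(1+2^M)^M$ are these binomial coefficients, so the hypothesis puts $\epsilon_{jl}$ in P/poly. Write $j_i,l_i$ for the binary digits of $j,l$. Then

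$$\sum_{0\le j,l<2^m}\epsilon_{jl}\prod_{i=0}^{m-1}X_i^{j_i}Y_i^{l_i}$$

is the path sum of a layered graph with $m^{O(1)}$ arcs. Substitute $X_i=(-\tau)^{2^i}$ and $Y_i=2^{2^i}$. The path sum becomes $(1-\tau)^M$, and each arc $e$ has a label $\gamma_e\tau^{\mu_e}$, with $\gamma_e$ rational and $\mu_e$ a nonnegative integer.

Choose an integer $Q>1+\max_e\mu_e$. Create a state of order $(1+\mu_e)/Q$ for each arc $e$, and one measured state $o$ of order $1/Q$. Set $A_{e'e}=\gamma_{e'}$ when $e'$ starts where $e$ ends, and $A_{oe}=1$ when $e$ enters the sink. Let $(x_0)_e=\gamma_e$ when $e$ leaves the source. All other entries are zero. If the source–sink paths have $d$ arcs, then (3) gives the output series

$$q^d\,t^{-(d+1)/Q}\big(1-t^{-1/Q}\big)^M,\qquad t=1-q.$$

Its order is exactly $d+M$. Thus $\kappa(\alpha)\ge2^m$ with $m^{O(1)}$ states, and adding isolated states covers all large $n$. ■

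### B. Horizon Gap

For typical orders, the horizon depends on whether the scenarios are fixed before or after the orders.

*Theorem 2:* (i) Fix matrices $A_1,\dots,A_N$, in each of whose graphs every node reaches $\mathcal J$. For almost all $\alpha$, all $N$ scenarios are observable from $n$ samples.

(ii) If $n\ge3$ and the sums $\alpha_i+\alpha_j$, $i<j$, are distinct, then $\kappa(\alpha)\ge\lfloor(n-1)^2/4\rfloor+2$. This many samples are needed for a network with one sensor that every node reaches. ⋄

*Proof:* (i) Fix one of the matrices, call it $A$, and put $c=\mathbf 1_{\mathcal J}$. It suffices to show that the determinant with rows $c^\intercal G_0,\dots,c^\intercal G_{n-1}$ is a nonzero polynomial in $\alpha$.

Let $d_j$ be the distance from $j$ to $\mathcal J$, and number the nodes by nondecreasing distance. Put $\alpha=\lambda\beta$ and let $\lambda\to\infty$. By (3), $\lambda^{d_j}(c^\intercal G(q/\lambda))_j$ converges coefficientwise to $u_j=e^{\beta_jq}f_j$, where

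$$f_j=1\ \text{ if }j\in\mathcal J,\qquad f_j=q\sum_{i:\,d_i=d_j-1}A_{ij}u_i\ \text{ otherwise}.$$

We choose $\beta_1,\beta_2,\dots$ in turn, so that the first $j$ coefficients of $u_1,\dots,u_j$ form a nonsingular matrix. The case $j=1$ is clear. If this holds for $j-1$, every nontrivial combination of $u_1,\dots,u_{j-1}$ has order at most $j-2$. Hence $o\equiv\operatorname{ord}f_j\le j-1$.

The coefficient of $q^k$ in $u_j$ is zero for $k<o$, and has degree exactly $k-o$ in $\beta_j$ for $k\ge o$. In the $j\times j$ determinant, the cofactors of these coefficients do not involve $\beta_j$, and the cofactor for $k=j-1$ is nonzero. The determinant is therefore a nonzero polynomial in $\beta_j$, which completes the induction. For the resulting $\beta$ and large $\lambda$, the original determinant is nonzero.

(ii) Let $\mathcal J=\{1\}$, and split the other nodes into sets $U,V$ with $m\equiv|U||V|=\lfloor(n-1)^2/4\rfloor$. For $u\in U$ and $v\in V$, put $\beta_{uv}=\alpha_u+\alpha_v$ and

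$$A_{1u}=1,\qquad A_{uv}=\prod_{(u',v')\ne(u,v)}(\beta_{uv}-\beta_{u'v'})^{-1}.$$

All other entries are zero. The numbers $A_{uv}$ are the weights of a divided difference, so $\sum A_{uv}\beta_{uv}^k$ is zero for $k<m-1$ and is one for $k=m-1$. For $x_0=\mathbf 1_V$, the output series is

$$q^2(1-q)^{-\alpha_1}\sum_{u,v}A_{uv}(1-q)^{-\beta_{uv}},$$

which has order exactly $m+1$. Hence $m+2$ samples are needed. ■

### C. Proposed Approach

The numerator of $c^\intercal G(q)b$ has up to $2^n$ terms, and its coefficients behave like the principal minors of a matrix. Suppose that, for every $\alpha$, some such numerator vanishes to high order. By sending $\alpha$ to infinity in a suitable direction, we obtain the same statement for numerators with a more restricted support, at a polynomial loss in the order. After logarithmically many steps only one term is left, and one term cannot cancel.

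Let $M[S]$ denote a principal submatrix, with $\det M[\emptyset]=1$, and let $\triangle$ denote symmetric difference. Define $\mathcal C$ as the set of arrays $a=(a_S)_{S\subseteq[n]}$ of the form

$$a_S=\gamma\det M[S\triangle T],\qquad \gamma\in\mathbb C\setminus\{0\},\quad M\in\mathbb C^{n\times n},\quad T\subseteq[n]. \tag{5}$$

We use Tucker's principal pivot formula [17]: if $\det M[R]\ne0$, there is a matrix $M'$ such that $\det M'[S]=\det M[S\triangle R]/\det M[R]$ for all $S$. It shows that $T$ in (5) can be taken to be any member of the support $\operatorname{supp}a=\{S:a_S\neq0\}$, and then $\gamma=a_T$.

For $\omega\in\mathbb R^n$, the *initial part* $\operatorname{in}_\omega a$ keeps the entries whose index minimizes $\omega(S)$ over $\operatorname{supp}a$, and sets the others to zero. A *cycle product* of $M$ is the product of its entries along a simple directed cycle, loops included.

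The first lemma is essentially known [11], [12]. We include a short proof.

*Lemma 1:* (i) A family of $n\times n$ matrices with bounded principal minors has bounded cycle products. (ii) The set $\mathcal C\cup\{0\}$ is closed. (iii) If $a\in\mathcal C$, then $\operatorname{in}_\omega a\in\mathcal C$. ⋄

*Proof:* Let $\rho(M)$ be the largest value of $|\text{cycle product}|^{1/\text{length}}$, or zero if there is no cycle. Take any $\rho>0$ with $\rho\ge\rho(M)$. Let $d_i$ be the largest product of the arc weights $|M_{uv}|/\rho$ along a walk ending at $i$, including the empty walk. Then $1\le d_i<\infty$ and $|M_{ij}|d_j/d_i\le\rho$. Thus $M$ is diagonally similar to a matrix whose entries have modulus at most $\rho$. Diagonal similarity preserves principal minors and cycle products.

(i) Suppose that $\rho(M_\nu)\to\infty$ within the family. Apply this similarity with $\rho=\rho(M_\nu)$, divide by $\rho(M_\nu)$, and pass to a convergent subsequence. The limit has a cycle product of modulus one, and all its nonempty principal minors vanish. Take a shortest cycle in its graph. There are no other arcs among the nodes of this cycle, since any such arc would close a shorter one. The corresponding principal minor is therefore nonzero, a contradiction.

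(ii) Let $a^\nu\to a\ne0$ with $a^\nu\in\mathcal C$, and fix $T\in\operatorname{supp}a$. For large $\nu$, write $a^\nu_S=a^\nu_T\det M_\nu[S\triangle T]$. The principal minors of $M_\nu$ converge. By (i) and the similarity above, we may take the matrices $M_\nu$ to be bounded. Any limit point represents $a$ as in (5).

(iii) Let $\tilde\omega$ be $\omega$ with its signs changed on $T$, so that $\omega(S)=\omega(T)+\tilde\omega(S\triangle T)$. Replacing $M$ by $\operatorname{diag}(\tau^{\tilde\omega_j})M$ shows that $(\tau^{\omega(S)}a_S)_S\in\mathcal C$ for $\tau>0$. Divide by the lowest power of $\tau$ that occurs, let $\tau\to0$, and apply (ii). ■

We measure the support of $a$ by the subspace

$$L(a)=\operatorname{span}_{\mathbb R}\{\mathbf 1_S-\mathbf 1_{S'}:S,S'\in\operatorname{supp}a\}.$$

Call $L\subseteq\mathbb R^n$ a *cycle space* if it is the space of circulations, that is, the kernel of the incidence matrix, of a directed multigraph $H$ with arc set $[n]$. Its *girth* $g(L)$ is the smallest number of nonzero entries of a nonzero vector in $L$, with $g(\{0\})=\infty$. This equals the length of a shortest cycle of $H$ when orientations are ignored.

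*Lemma 2:* If $a\in\mathcal C$, then $L(a)$ is a cycle space. ⋄

*Proof:* The vector $\mathbf 1_S-\mathbf 1_T$ is $\mathbf 1_{S\triangle T}$ with its signs changed on $T$. Changing signs amounts to reversing arcs of $H$, so we may assume $T=\emptyset$. We may also set to zero the entries of $M$ that lie on no directed cycle, since they do not affect principal minors. We claim that the following are equivalent for $\omega\in\mathbb R^n$:

1. $\omega\perp L(a)$;
2. $\omega(C)=0$ for the node set $C$ of every directed cycle of $M$;
3. there is $\pi\in\mathbb R^n$ such that $\pi_i=\pi_j+\omega_j$ for every arc $j\to i$ of $M$.

If 1 holds, the matrices $\operatorname{diag}(\tau^{\omega_j})M$, $\tau>0$, all have the same principal minors. Their cycle products are bounded by Lemma 1(i), which forces 2. Conversely, the index set of a nonzero principal minor is a disjoint union of cycles, so 2 implies 1.

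Summing around a cycle shows that 3 implies 2. If 2 holds, choose a root in each strongly connected component. Let $\pi_i$ be the sum of $\omega$ over the tails of the arcs of a walk from that root to $i$. This is well defined because closed walks have sum zero. Every arc lies within a component, so 3 follows.

Now take symbols $j^-,j^+$ for $j\in[n]$, and identify $j^+$ with $i^-$ whenever $j\to i$ is an arc of $M$. Let $H$ have the resulting classes as nodes, with arc $j$ going from the class of $j^-$ to that of $j^+$. Condition 3 says exactly that $\omega_j=\varphi(j^+)-\varphi(j^-)$ for some function $\varphi$ on the classes. Hence $L(a)^\perp$ is the row space of the incidence matrix of $H$, and $L(a)$ is its kernel. ■

The next lemma adapts the girth-doubling step of [9]. Put

$$p_n=2n^5,\qquad m_n=p_n^{\,1+\lfloor\log_2n\rfloor},\qquad K_n=(n+1)(n+m_n)\le6\,n^{7+5\log_2n}. \tag{6}$$

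*Lemma 3:* Let $L\ne\{0\}$ be a cycle space. There is $\omega\in\mathbb Z^n$, with $0\le\omega(S)<p_n$ for all $S$, such that every cycle space $L'\subseteq L\cap\omega^\perp$ satisfies $g(L')\ge2g(L)$. ⋄

*Proof:* Let $H$ represent $L$, and put $g=g(L)$. We count the cycles of $H$ of length $l<2g$, ignoring orientations. At most $n^3$ of them have $l\le3$.

If $l\ge4$, mark four arcs so that each of the four paths between them has length at most $\lceil(l-4)/4\rceil<g/2$. A path of length less than $g/2$ is determined by its ends, since two such paths would contain a cycle shorter than $g$. Thus the sequence of marked arcs, with their directions of traversal, determines the cycle. Each cycle yields at least eight such sequences, by rotation and reversal. The total number of cycles of length less than $2g$ is therefore at most

$$n^3+2n(n-1)(n-2)(n-3)<2n^4.$$

Draw $\omega$ uniformly from $\{0,\dots,2n^4-1\}^n$. It is orthogonal to the signed indicator of a given cycle with probability at most $1/(2n^4)$. Hence some $\omega$ is orthogonal to none of the cycles just counted.

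Suppose that a cycle space $L'\subseteq L\cap\omega^\perp$ has girth less than $2g$. Then it contains a nonzero vector $\chi$ with entries in $\{0,\pm1\}$ and fewer than $2g$ nonzero entries. As a circulation of $H$, the vector $\chi$ is a sum of signed indicators of arc-disjoint cycles. Each has at least $g$ arcs, so there is only one. This contradicts $\omega^\intercal\chi=0$. ■

The following lemma describes what happens when the orders tend to infinity along an integer direction.

*Lemma 4:* Let $p,m\ge1$. Suppose that the power series $F^\lambda_0,\dots,F^\lambda_{p-1}$ converge coefficientwise to $F_0,\dots,F_{p-1}$ along a sequence $\lambda\to\infty$, and that

$$\operatorname{ord}\sum_{j=0}^{p-1}e^{\lambda js}F_j^\lambda(s)\ge pm$$

along this sequence. Then $\operatorname{ord}F_j\ge m$ for every $j$. ⋄

*Proof:* The functions $s^ke^{js}$, with $k<m$ and $j<p$, form a basis of solutions of a constant-coefficient differential equation of order $pm$. Their first $pm$ Taylor coefficients thus form an invertible matrix, which does not depend on $\lambda$.

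Write $F_j^\lambda=\sum_kf^\lambda_{jk}s^k$ and replace $s$ by $s/\lambda$. The first $pm$ coefficients of $\sum_{j,k}f_{jk}^\lambda\lambda^{-k}s^ke^{js}$ vanish. The terms with $k\ge m$ contribute $O(\lambda^{-m})$ to them, because only $k<pm$ matters and each $f_{jk}^\lambda$ is bounded. Inverting the matrix gives $f^\lambda_{jk}\lambda^{-k}=O(\lambda^{-m})$ for $k<m$. Hence $f^\lambda_{jk}\to0$ for these $k$. ■

We also use two standard facts from algebraic geometry. Images of constructible sets under polynomial maps are constructible (Chevalley's theorem). A constructible subset of $\mathbb C^n$ either lies in a hypersurface or is dense in the usual topology. Consequently:

(∗) *A constructible set that is closed in the usual topology either equals $\mathbb C^n$ or lies in a hypersurface. If finitely many such sets cover $\mathbb C^n$, one of them equals $\mathbb C^n$.*

*Proposition 1:* There is $\alpha\in\mathbb C^n$ such that, for every $a\in\mathcal C$, the series $E_{a,\alpha}(s)=\sum_Sa_Se^{s\alpha(S)}$ has order less than $m_n$. ⋄

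*Proof:* For a cycle space $L$ and $m\ge1$, let

$$B(L,m)=\{\alpha\in\mathbb C^n:\ \operatorname{ord}E_{a,\alpha}\ge m\text{ for some }a\in\mathcal C\text{ with }L(a)\subseteq L\}.$$

This set is constructible. Indeed, $\mathcal C$ is constructible, $L(a)$ depends only on the support, and the order condition is polynomial in $(a,\alpha)$. It is also closed. To see this, normalize the witnesses $a$ to unit length and take a limit point. The limit lies in $\mathcal C$ by Lemma 1(ii), and supports can only shrink in the limit.

*Claim.* If $L\ne\{0\}$ and $B(L,p_nm)=\mathbb C^n$, then $B(L',m)=\mathbb C^n$ for some cycle space $L'$ with $g(L')\ge2g(L)$.

Choose $\omega$ from Lemma 3, and fix any $\alpha$. For each positive integer $\lambda$, let $a^\lambda$ be a unit witness for $\alpha+\lambda\omega\in B(L,p_nm)$. Along a subsequence, $a^\lambda\to a\in\mathcal C$ with $L(a)\subseteq L$. We have

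$$E_{a^\lambda,\alpha+\lambda\omega}(s)=\sum_{j=0}^{p_n-1}e^{\lambda js}\sum_{S:\,\omega(S)=j}a_S^\lambda e^{s\alpha(S)}.$$

By Lemma 4, each series $\sum_{\omega(S)=j}a_Se^{s\alpha(S)}$ has order at least $m$. In particular, $a'=\operatorname{in}_\omega a$ satisfies $\operatorname{ord}E_{a',\alpha}\ge m$. By Lemmas 1(iii) and 2, we have $a'\in\mathcal C$, and $L(a')$ is a cycle space contained in $L\cap\omega^\perp$.

Since $\alpha$ was arbitrary, the sets $B(L',m)$, taken over the cycle spaces $L'\subseteq L\cap\omega^\perp$, cover $\mathbb C^n$. There are finitely many cycle spaces, so by (∗) one of these sets is $\mathbb C^n$. Its girth is at least $2g(L)$ by Lemma 3, which proves the claim. Note that $L'$ does not depend on $\alpha$, so the next direction can be chosen as a function of $L'$.

If the proposition fails, then $B(\mathbb R^n,m_n)=\mathbb C^n$. The space $\mathbb R^n$ is the cycle space of $n$ loops and has girth one. A finite girth is at most $n$. Hence at most $1+\lfloor\log_2n\rfloor$ applications of the claim give $B(\{0\},m)=\mathbb C^n$ for some $m\ge1$. But if $L(a)=\{0\}$, then $a$ has exactly one nonzero entry, so $E_{a,\alpha}(0)\ne0$. This is a contradiction. ■

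We can now prove the main result.

*Theorem 3:* For every $n$, there is a nonzero polynomial $R_n\in\mathbb Z[\alpha_1,\dots,\alpha_n]$, of degree at most $(K_n+1)^{n^2+4n}$, with the following property. If $R_n(\alpha)\ne0$, then for **every** matrix $A$ and all vectors $b,c$, the following are equivalent:

- (a) $c^\intercal G_kb=0$ for $0\le k<K_n$;
- (b) $c^\intercal G_kb=0$ for all $k\ge0$;
- (c) the graph of $A$ has no path from the support of $b$ to the support of $c$.

In particular, for such $\alpha$ we have $\kappa(\alpha)\le K_n=n^{O(\log n)}$, and a scenario is observable from $K_n$ samples if and only if every node reaches $\mathcal J$. ⋄

*Proof:* By (3), (c) implies (b), and (b) clearly implies (a). It remains to construct $R_n$ so that (a) implies (c). Let $Z=\operatorname{diag}(z_1,\dots,z_n)$ and

$$\Phi(z)=c^\intercal\operatorname{adj}(Z-A)b=\sum_Sa_S\prod_{j\in S}z_j .$$

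*Step 1: if (c) fails, then $a\in\mathcal C$.* Take a shortest path $j_0\to\cdots\to j_l$ between the two supports. Expand $c^\intercal(Z-A)^{-1}b$ over walks, in powers of the variables $z_j^{-1}$. A walk that contributes to $(z_{j_0}\cdots z_{j_l})^{-1}$ is a shortest path through the same nodes. It must visit them in order of their distance from the support of $b$, so it is the chosen path. This coefficient is therefore nonzero, and $\Phi\ne0$.

Next, $\det(Z+M)=\sum_S\det M[S\triangle[n]]\prod_{j\in S}z_j$ has its coefficient array in $\mathcal C$ for every $M$. The matrix determinant lemma gives

$$\Phi(z)=\lim_{\mu\to\infty}\mu^{-1}\det(Z-A+\mu bc^\intercal).$$

Hence $a\in\mathcal C$ by Lemma 1(ii).

*Step 2: the exceptional orders lie in a hypersurface.* For any array $a$, define

$$F_{a,\alpha}(q)=\sum_Sa_S\,q^{n-|S|}(1-q)^{\alpha(S)}.$$

For the array of $\Phi$, substituting $Z=D(q)/q$ gives

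$$F_{a,\alpha}(q)=q\det(D(q)-qA)\;c^\intercal G(q)b. \tag{7}$$

Let $B^*$ be the set of $\alpha\in\mathbb C^n$ such that $\operatorname{ord}F_{a,\alpha}\ge K_n$ for some $a\in\mathcal C$. As in Proposition 1, it is constructible and closed.

Suppose that $B^*=\mathbb C^n$. Fix $\alpha$, take unit witnesses $a^\lambda$ for $\alpha+\lambda\mathbf 1_{[n]}$, and pass to a limit $a\in\mathcal C$ along a sequence $\lambda\to\infty$. The substitution $q=1-e^s$ preserves orders of vanishing and gives

$$F_{a^\lambda,\alpha+\lambda\mathbf 1_{[n]}}=\sum_{j=0}^ne^{\lambda js}\,(1-e^s)^{n-j}\sum_{|S|=j}a^\lambda_Se^{s\alpha(S)}.$$

Apply Lemma 4 with $p=n+1$ and $m=n+m_n$. Since $(1-e^s)^{n-j}$ has order at most $n$, each series $\sum_{|S|=j}a_Se^{s\alpha(S)}$ has order at least $m_n$. Thus $a'=\operatorname{in}_{\mathbf 1_{[n]}}a\in\mathcal C$ satisfies $\operatorname{ord}E_{a',\alpha}\ge m_n$. As $\alpha$ was arbitrary, this contradicts Proposition 1. By (∗), the set $B^*$ lies in a hypersurface.

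*Step 3: the polynomial $R_n$.* Let $X$ be the set of $\alpha$ for which some complex $(A,b,c)$ satisfies (a) and has $\Phi\ne0$. By the limit formula in Step 1 and (7), we have $X\subseteq B^*$. After rescaling $b$, we see that $X$ is the projection of the algebraic set

$$\{(\alpha,A,b,c,z)\in\mathbb C^{n^2+4n}:\ \Phi(z)=1,\ \ c^\intercal G_kb=0\text{ for }k<K_n\}.$$

Its equations have rational coefficients and degree at most $K_n+1$.

We use the following consequences of the Bézout inequality [18], [19]. An algebraic set in $\mathbb C^d$ defined by equations of degree at most $\delta$ has degree at most $\delta^d$. Taking the closure of a linear projection does not increase the degree. A proper algebraic subset lies in a hypersurface of no larger degree.

Hence some nonzero polynomial of degree at most $(K_n+1)^{n^2+4n}$ vanishes on $X$. The closure of $X$ is defined over $\mathbb Q$, so this polynomial can be taken with integer coefficients. Call it $R_n$. If $R_n(\alpha)\ne0$, then (a) forces $\Phi=0$, and (c) follows from Step 1.

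Finally, let $c$ range over the coordinate vectors indexed by $\mathcal J$. Both $\mathcal N_{K_n}$ and $\mathcal N_\infty$ then consist of the vectors supported on nodes that do not reach $\mathcal J$. ■

A *terminal component* of a graph is a strongly connected component that no arc leaves.

*Corollary 1:* Let $\Theta$ be a nonempty compact family of scenarios, each with $R_n(\alpha)\ne0$, $W\succ0$ and $\sigma>0$, and let $K\ge K_n$. A set $\mathcal J$ is feasible for $\mathcal P_1$ if and only if it meets every terminal component of every scenario. If the scenarios share one graph, then one sensor in each terminal component is optimal, and such a set can be found in linear time. If all their graphs are strongly connected, any single sensor is optimal. ⋄

*Proof:* Let $\Omega=\operatorname{diag}(0,W^{-1},\dots,W^{-1})+\sigma^{-2}\mathcal O^\intercal\mathcal O$. Its kernel is $\mathcal N_K\times\{0\}$. By Theorem 3, $\Omega\succ0$ exactly when every node reaches $\mathcal J$, that is, when $\mathcal J$ meets every terminal component.

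If this holds throughout $\Theta$, then $\Sigma(\mathcal J)\preceq\Omega^{-1}$ for all $P$, and $\Omega^{-1}$ is bounded by continuity and compactness. Otherwise $\Omega$ is singular in some scenario, and $\det\Sigma(\mathcal J)\to\infty$ for $P=\rho I$ as $\rho\to\infty$. The remaining statements follow because the terminal components of a graph are disjoint and can be found by depth-first search. ■

## IV. EXAMPLES AND DISCUSSION

First, consider a fully coupled network with 64 channels, the size of the EEG recordings in [1]. If the orders are equal and $A$ is the all-ones matrix, any initial state with zero sum that vanishes on $\mathcal J$ is invisible. Hence 63 sensors are necessary. If instead $R_{64}(\alpha)\ne0$, any one channel observes every fully coupled scenario. For almost all orders, Theorem 2 shows that 64 samples suffice for four prescribed coupling matrices, although some observable network on the same nodes needs at least 994.

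Next, we give a small instance of this delay. Take a sensor node of order $0.5$. Feed it, with unit weights, from three nodes of orders $0.1,0.2,0.3$. Feed these from three nodes of orders $0.35,0.65,0.95$ through the matrix

$$\begin{pmatrix}1&-56&28\\-8&70&-8\\28&-56&1\end{pmatrix}.$$

Start the last three nodes at one and the others at zero. By (3), the output series is

$$q^2(1-q)^{-0.95}\big(1-(1-q)^{-0.1}\big)^8=10^{-8}q^{10}+\cdots .$$

This system has seven states, yet its first nonzero sample is the eleventh.

Distinctness of the orders is not enough for Theorem 3. Let two chains with unit weights feed a sensor, one with orders $0.1,0.4$ and the other with orders $0.2,0.3$. Opposite initial values at their far ends cancel forever.

Nonetheless, the condition $R_n(\alpha)\ne0$ defines an open set of full measure, which contains every vector of algebraically independent orders. By the degree bound and the Schwartz–Zippel lemma, it also holds with probability at least $1-2^{-n}$ when each order is drawn independently with a suitable number $O(n^2\log^2n)$ of random binary digits.

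Theorem 3 applies to actuation as well. Replace $w_k$ in (1) by an input term $Bu_k$, and let $b$ range over the columns of $B$. For the same orders and every $A$, the state can then be steered to any target in $K_n$ steps if and only if every node is reachable from a node where $B$ has a nonzero row.

These results have three limitations. The bound $K_n$ is asymptotic, and improves on Theorem 1(i) only for networks with several hundred nodes or more. We give no efficient test of the condition $R_n(\alpha)\ne0$. Lastly, Corollary 1 decides whether the worst-case error is finite, but does not minimize it. With few sensors that error may be very large, so the optimization studied in [1] remains relevant.

## V. CONCLUSIONS AND FUTURE RESEARCH

For almost all fractional orders, the sensors needed to observe a network depend only on its graph, with no exceptional coupling weights. Passing from finitely many scenarios on that graph to all of them requires no additional sensors. It does lengthen the worst-case observation interval, from $n$ samples to between $\Omega(n^2)$ and $n^{O(\log n)}$. A comparable upper bound for all rational orders would prove the constant-free form of Valiant's conjecture.

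The main open question is whether the horizon is polynomial for almost all orders. Counting the coupling parameters suggests $\Theta(n^2)$, but our argument loses a polynomial factor at each doubling of the girth. It would also be useful to find explicit families of admissible rational orders, and to quantify how the worst-case error decreases as sensors are added.
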